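# Expectile regression with fixed effects in short panels: honest confidence sets without the location-shift assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-effects expectile regression is justified by letting the number of periods grow, and it usually assumes that subjects differ only by a location shift. We keep the number of periods fixed and give every subject its own distribution. The observations of a subject are i.i.d. given that distribution, the regressors are bounded, and moment and rank bounds are known. From four periods on $n$ subjects we construct a confidence set for the slopes with finite-sample coverage over this whole class.

Suppose the subject effects happen to be location shifts, the conditional expectile is linear, and the error characteristic function is zero-free and regular, as for normal, logistic, $t_3$, Laplace and gamma errors. Then the set has diameter $O(n^{-1/4+\epsilon})$ for every $\epsilon>0$. When the errors and an independent component of the effects have smooth densities, the exponent $1/4$ is optimal at every level other than $1/2$. This holds for any fixed number of periods, even among procedures that assume the location shift. Three periods can fail to identify the slope. We obtain the same exponent for quantile slopes under smooth errors. With eight periods, discrete regressors and overlap, we also obtain it for expectile slopes under normal errors with subject-specific variances.

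## 1 Introduction

The within estimator is popular because it works in short panels. It is consistent with two periods, whatever the subject effects and the error distributions may be. It describes only the mean of the response, however.

Barry, Oualkacha and Charpentier (2021) proposed expectile regression with fixed effects (ERFE) in order to describe the rest of the distribution. As in Koenker (2004), their subject effect is a location shift common to all levels $\tau$, on the ground that most panels are too short to accommodate anything more general. Their theory lets the number of periods $m$ tend to infinity, whereas their application has $m=7$. The distinction matters. Concentrating the effect out of two residuals $r_1,r_2$ leaves the loss $\tau(1-\tau)(r_1-r_2)^2$, so with two periods ERFE returns the within estimator at every level.

Two questions follow. How accurately can an expectile slope be learned when $m$ is fixed? And how much of that accuracy comes from the location-shift assumption?

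Earlier work, mostly on quantiles, takes one of three routes.

* One route lets $m$ grow (Galvao, Gu and Volgushev, 2020; Chiang and Wu, 2026; Arellano, Higgins and Weidner, 2026).
* A second fixes $m$ and restricts the heterogeneity. It imposes a location shift, which leads to deconvolution (Kotlarski, 1967; Evdokimov, 2010; Canay, 2011; Comte and Kappus, 2015), or a low-dimensional effect with a completeness condition (Hu and Schennach, 2008; Arellano and Bonhomme, 2016). Its conclusions depend on the restriction being true.
* A third imposes little and describes identified sets (Rosen, 2012; Khan and Tamer, 2026).

The work closest to ours concerns mixtures. Vandermeulen and Scott (2019) showed that four observations per group determine a finite mixture with linearly independent components among all finite mixtures, and that three need not. Newman (2026) studies uniqueness among all mixing laws, finite or not. Rates are known for finite mixtures (Chen, 1995; Wei and Nguyen, 2022), and $n^{-1/4}$ appears there when components are overfitted. We do not claim uniqueness from four observations as a new phenomenon. Our concern is inference when the effects may be continuous, the error law is unknown, and the competing explanations are infinite-dimensional. To our knowledge, no rate was known in that setting.

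We assume that observations are i.i.d. within a subject, with bounded regressors and known moment and rank bounds. Our contributions are as follows.

i. We give a four-period confidence set that is *honest*: it has the stated coverage for every population in this class.

ii. At location-shift populations with a linear expectile and a regular error characteristic function, its diameter is $O(n^{-1/4+\epsilon})$. The rate is polynomial even for normal errors, and its exponent does not depend on the number of regressors.

iii. Under smoothness of the densities and for $\tau\ne1/2$, no honest set has a better exponent, whatever the fixed $m$ and even if the location shift is assumed. With three periods, the conclusion in ii fails.

iv. The same exponent holds for quantile slopes under smooth errors. With eight periods and discrete regressors, it also holds for expectile slopes in normal designs where the location-shift assumption is false.

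The argument uses an identity that is quadratic in a subject's distribution and holds under a location shift. The mean square of its defect is a four-period moment. Any population that matches the data to order $n^{-1/2}$ therefore satisfies the identity to order $n^{-1/4}$. This use of squares is familiar from truncated moment problems (Curto and Fialkow, 1996).

The identity is a differential equation for the characteristic function $\varphi$, in the manner of Tikhomirov (1980). Solving it multiplies the defect by $\varphi(u)/\varphi(v)$ with $v\le u$, whereas deconvolution would multiply it by $1/\varphi(u)$. The distribution of the effects is never recovered.

Section 2 presents the model and the confidence set, Section 3 states the results, Section 4 gives examples and Section 5 concludes. All proofs are in the Supplementary material.

## 2 Models and Methods

### 2.1 Expectiles

For $\tau\in(0,1)$ put
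$$\rho_\tau(t)=|\tau-\mathbf 1(t\le0)|\,t^2,\qquad h_\tau(t)=\tfrac12\rho_\tau'(t)=\tfrac12t+(\tau-\tfrac12)|t|.\tag{1}$$
The $\tau$-expectile of $Y$ is the unique root $a$ of $\mathbb E\,h_\tau(Y-a)=0$ (Newey and Powell, 1987). The slope of $h_\tau$ lies between $\tau_*=\min(\tau,1-\tau)$ and $1$.

### 2.2 Fixed-effects model for panel data

A *subject* is a probability law $P$ for $z=(x,y)\in\mathcal X\times\mathbb R$, where $\mathcal X\subset[-1,1]^p$ is compact. A *population* is a probability law $\Pi$ on subjects. We write $P[g]=\int g\,dP$, and $P^k$ for the $k$-fold product of $P$. Fix an integer $\ell\ge1$ and constants $\lambda,B>0$.

**A1.** The subjects $P_1,\dots,P_n$ are i.i.d. from the population. Given them, all observations are independent, and $z_{i1},\dots,z_{im}$ have law $P_i$.

**A2.** $\int \operatorname{Var}_P(x)\,d\Pi\succeq\lambda I_p$.

**A3.** $\int \big(P^2[|y_1-y_2|^{2\ell}]\big)^2\,d\Pi\le B$.

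Let $\mathcal M$ be the class of populations satisfying A2 and A3. Our main case is $\ell=1$, where the errors need only a finite variance. The location, scale and shape of the response may vary freely across subjects. They may also depend on $x$ and on the subject's regressor distribution.

The parameter of interest is the population version of the ERFE coefficient,
$$\beta_\tau(\Pi)=\operatorname*{argmin}_{b\in\mathbb R^p}\int\min_{a\in\mathbb R}P[\rho_\tau(y-x^\top b-a)]\,d\Pi.\tag{2}$$
Lemma 2 below shows that it is well defined. It also shows that $\beta_\tau(\Pi)=\beta$ whenever almost every subject satisfies the linear model
$$\mu_\tau(y\mid x,P)=\alpha_\tau(P)+x^\top\beta,\tag{3}$$
where $\mu_\tau$ denotes the conditional expectile. The effect $\alpha_\tau(P)$ may depend on $\tau$ in any way.

A population is a *location-shift population* if
$$y=\alpha+x^\top\theta+e,\tag{4}$$
where the law of $e$ given $x$ is the same for all subjects. The effect $\alpha$ and the subject's regressor distribution have an arbitrary joint law. We impose no centring on $e$, so $\theta$ may be chosen for convenience. Since expectiles determine a distribution, an effect that is common to all levels leads to (4).

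### 2.3 A confidence set based on within-subject differences

Fix $k\ge2$ and use the first $2k$ periods. The main case is $k=2$.

A *weight* is a product of at most $\ell$ factors of the form $y_j-y_{j'}$ or $|y_j-y_{j'}|$, with $j,j'\le k$. The empty product is allowed. A *test function* is
$$t=w(y_1,\dots,y_k)\,w'(y_{k+1},\dots,y_{2k})\exp\Big\{\mathrm i v(y_1-y_{k+1})+\mathrm i\sum_{j\le2k}s_j^\top x_j\Big\},$$
where $w,w'$ are weights. Its *frequencies* are $v$ and the coordinates of the $s_j$. It depends on the responses only through within-subject differences. Put $Q_\Pi t=\int P^{2k}[t]\,d\Pi$ and
$$\Delta_N(\Pi,\Pi')=\sup\{|Q_\Pi t-Q_{\Pi'}t|:\ t\text{ has all its frequencies in }[-N,N]\}.$$

**Algorithm 1** (confidence level $1-q$).

1. Let $\mathcal T_n$ consist of the real and imaginary parts of the test functions with frequencies in $n^{-1}\mathbb Z\cap[-n,n]$.
2. Form $J_n=\lceil8\log(|\mathcal T_n|/q)\rceil$ disjoint blocks of $\lfloor n/J_n\rfloor$ subjects. For $t\in\mathcal T_n$, let $\hat t$ be a median of its block averages.
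3. With $c_n=2\{(1+B)/\lfloor n/J_n\rfloor\}^{1/2}$, set
$$\mathcal M_n=\{\Pi\in\mathcal M:\ |Q_\Pi t-\hat t|\le c_n\text{ for all }t\in\mathcal T_n\}.$$
4. Return $\mathcal C_n(\tau)=\{\beta_\tau(\Pi):\Pi\in\mathcal M_n\}$.

Step 2 is the median-of-means device (see Lugosi and Mendelson, 2019). Since $J_n=O(\log n)$, we have $c_n=O(\sqrt{\log n/n})$. The procedure uses neither (3) nor (4), nor any smoothness of the errors.

## 3 Asymptotic

The number of periods is fixed throughout, and $\Pi_0$ denotes the true population.

### 3.1 Coverage

**Theorem 1.** *Assume A1, $\Pi_0\in\mathcal M$ and $n\ge J_n$. There is an event $\Omega_n$ of probability at least $1-q$ on which $\Pi_0\in\mathcal M_n$ and*
$$\sup_{\Pi\in\mathcal M_n}\Delta_n(\Pi,\Pi_0)\le K\sqrt{\log n/n},$$
*where $K$ depends only on $p,k,\ell,B,q$. In particular, on $\Omega_n$ we have $\beta_\tau(\Pi_0)\in\mathcal C_n(\tau)$ simultaneously for all $\tau$.*

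### 3.2 Size of the confidence set

For a complex function $g$ on $\mathcal X$ define
$$\|g\|=\inf\Big\{\sum_{s\in\mathbb Z^p}(1+|s|)|c_s|:\ g(x)=\sum_sc_se^{\mathrm is^\top x}\text{ on }\mathcal X\Big\}.$$
This norm is submultiplicative and dominates the supremum norm. If $\mathcal X$ is finite, the two norms are equivalent. In general, multiplying by a cutoff shows that $\|g\|$ is at most a constant times the $C^{p+2}$ norm of $g$ on a fixed neighbourhood of $\mathcal X$.

For a location-shift population, let $\varphi(u|x)=\mathbb E[\exp(\mathrm iue)\mid x]$ and $\kappa(u|x)=\partial_u\varphi(u|x)/\varphi(u|x)$. Put
$$\Lambda(U)=\sup_{0\le v\le u\le U}\Big\|\frac{\varphi(u|\cdot)}{\varphi(v|\cdot)}\Big\|\big(1+\|\kappa(v|\cdot)\|\big),\qquad T(U)=\sup_{u\ge U,\ x\in\mathcal X}|\varphi(u|x)|.$$

**B1.** $\Pi_0\in\mathcal M$ is a location-shift population, $\sup_x\mathbb E[e^2|x]<\infty$, $\varphi$ has no zeros, and $\Lambda(U)<\infty$ for every $U$.

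**B2.** At least one of the following holds: (a) $\Lambda$ is bounded; (b) $\Lambda$ grows at most polynomially and $T$ decays faster than every power.

**B3.** The $\tau$-expectile of $e$ given $x$ is an affine function on $\mathcal X$.

Roughly, B2 asks that $|\varphi|$ does not rise much after it has fallen. These conditions concern $\Pi_0$ alone. The competing population $\Pi$ in the next theorem need only satisfy A2 and A3.

**Theorem 2.** *Assume B1 and B3. There are constants $C,\eta_0>0$ such that, for all $0<\eta\le\eta_0$, $U\ge1$ and $\Pi\in\mathcal M$,*
$$\Delta_{\eta^{-2}}(\Pi,\Pi_0)\le\eta^2\quad\Longrightarrow\quad|\beta_\tau(\Pi)-\beta_\tau(\Pi_0)|\le C\Big\{\Lambda(U)\,\eta\log\frac1\eta+\frac{T(U)}U\Big\}.$$

**Corollary 1.** *Assume A1, B1 and B3. On $\Omega_n$, the diameter of $\mathcal C_n(\tau)$ is bounded by a deterministic sequence tending to zero. This sequence can be taken to be*

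* *$O(n^{-1/4}(\log n)^{5/4})$ under B2(a);*
* *$O(n^{-1/4+\epsilon})$ for every $\epsilon>0$ under B2(b).*

Thus any point of $\mathcal C_n(\tau)$ estimates the slope with this accuracy from four periods.

**Quantile slopes.** Replace $\rho_\tau$ in (2) by the check loss $t(\tau-\mathbf 1(t<0))$. Let $\mathcal C_n^Q(\tau)$ collect all minimizers for all $\Pi\in\mathcal M_n$. Theorem 1 gives its coverage.

**Theorem 3.** *Assume A1, B1 and B2(b). Suppose that the $\tau$-quantile of $e$ given $x$ is affine in $x$. Suppose also that the conditional densities of $e$ are uniformly bounded, and are uniformly bounded away from zero within a fixed distance of that quantile. Then on $\Omega_n$ the diameter of $\mathcal C^Q_n(\tau)$ is $O(n^{-1/4+\epsilon})$ for every $\epsilon>0$.*

**Effects that depend on the level.** The exponent $1/4$ is not confined to location shifts. For the next result, add an overlap condition to the definition of $\mathcal M$.

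**A4.** $\mathcal X$ is finite, and almost every subject gives probability at least $\lambda$ to each of its points.

**Theorem 4.** *Take $k=4$ and $\ell=2$, and assume A1–A4. Suppose that $\Pi_0$ satisfies (3) at the level $\tau$. Suppose also that, for almost every subject, $y$ given $x$ is normal with standard deviation at least $s_0>0$. The means and variances are otherwise arbitrary functions of the subject and of $x$. Then on $\Omega_n$ the diameter of $\mathcal C_n(\tau)$ is $O(n^{-1/4}(\log n)^{5/4})$.*

### 3.3 Optimality

**C1.** Under $\Pi_0$, $y=\xi+a+x^\top\beta+e$. Here $x$ has law $G$, and $e$ given $x$ has a density $f(\cdot|x)$ with $\tau$-expectile zero. The quantities $\xi,a,G,f$ may all be subject-specific, and $\xi$ is independent of $(a,G,f)$ with density $\pi$.

**C2.** The densities $\pi$ and $f(\cdot|x)$ are positive and infinitely differentiable. For each $j$, the integrals $\int(\pi^{(j)})^2/\pi$ and $\int(f^{(j)})^2/f$ are bounded. The density $f$ is bounded away from zero on $[-1,1]$. These bounds are uniform over $x$ and over subjects.

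**Theorem 5.** *Assume A1 and let $\tau\ne1/2$.*

*(a) Fix any $m$. Let $\Pi_0\in\mathcal M$ satisfy C1 and C2, with strict inequality in A3. Let $\mathcal D_n$ be any confidence set whose coverage is at least $1-q$ at every population in $\mathcal M$ satisfying (3). Then, for every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \Pr{}_{\Pi_0}\big(\operatorname{diam}\mathcal D_n\ge n^{-1/4-\epsilon}\big)\ge1-2q.$$
*If $f$ is common to all subjects, it suffices that coverage holds at the location-shift populations among these. The statement also holds for quantiles, at every $\tau\in(0,1)$, with quantiles replacing expectiles in (3) and C1.*

*(b) Let $\mathcal X=\{0,1\}$ and $\lambda\le1/4$, and let $B$ be large enough. There are a population $\Pi_0$ satisfying B1, B2(a) and B3, and a population $\Pi_1\in\mathcal M$ satisfying (3), that have the same three-period law but different slopes.*

Under B1–B3 and the conditions of Theorem 5(a) with a common $f$, the best exponent for an honest set is therefore exactly $1/4$. It is the same with and without the location-shift assumption, and for every fixed $m\ge4$. In particular, no interval of length $O_P(n^{-1/2})$ at such a population can be honest at a conventional confidence level.

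## 4 Examples

The simulations of Barry et al. (2021) use the design
$$y=\alpha+x^\top\theta+(1+x^\top\gamma)\varepsilon\tag{5}$$
with normal, $t_3$ and $\chi^2_3$ errors. We take bounded regressors with $1+x^\top\gamma>0$ on $\mathcal X$, and $\varepsilon$ independent of $x$ and of the subject. Condition B3 then holds at every level, with slope $\theta+\gamma\mu_\tau(\varepsilon)$.

**Lemma 1.** *Suppose that the population (5) belongs to $\mathcal M$. It satisfies B1 and B2(a) if $\varepsilon$ is logistic, $t_3$, Laplace or gamma. It satisfies B1 and B2(b) if $\varepsilon$ is normal, logistic or $t_3$.*

Corollary 1 therefore covers all three error laws of those simulations. Normal, logistic and $t_3$ errors also satisfy C2. For these laws the exponent $1/4$ is optimal as soon as $\alpha$ has, say, an independent normal component and A3 is strict.

Machado and Santos Silva (2019) replace the scale in (5) by $\sigma+x^\top\gamma$, with a subject-specific $\sigma$. The effect $\alpha+\sigma\mu_\tau(\varepsilon)$ then depends on the level. Theorem 4 covers this model for normal errors, scales bounded away from zero and regressors satisfying A4.

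A1 treats the regressors as random, but some fixed designs reduce to it. Suppose that each subject has at least four treated and four untreated periods. Suppose also that its responses are independent, with one subject-specific law in each arm. Toss a fair coin four times, and each time take an unused observation from the indicated arm. The resulting panel satisfies A1.

## 5 Conclusion

Under A1–A3, four periods permit honest inference on expectile slopes with arbitrary subject-specific distributions. At the smooth, regular location-shift populations of Section 3, and for $\tau\neq1/2$, the attainable exponent is $1/4$. Assuming the location shift does not improve it.

The results have limits. They exclude serial dependence, and they require known bounds $B$ and $\lambda$. Outside the populations of Section 3.2 the set remains valid, but we do not claim that it shrinks. For Laplace and gamma errors we prove only the upper bound, and faster rates may be possible. Finally, step 4 of Algorithm 1 is an infinite-dimensional optimization, for which we have not given an efficient implementation.

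---

## Supplementary material: Proofs

Constants $C$ may depend on $\Pi_0$, $\tau$ and the fixed parameters. They never depend on $\Pi$, $\eta$, $U$ or $n$. We write $\|\cdot\|_\Pi$ for the norm of $L^2(\Pi)$. Let $\mathcal G=\{1,1+x^1,\dots,1+x^p\}$, where $x^l$ is the $l$th coordinate of $x$. These functions take values in $[0,2]$ and span the affine functions.

**Proof of Theorem 1.** Put $D_P=\max\{1,P^2[|y_1-y_2|^{2\ell}]\}$, so that $\int D_P^2\,d\Pi\le1+B$ on $\mathcal M$. Hölder's inequality gives $P^k[w^2]\le D_P$ for every weight $w$, and $\operatorname{Var}_P(y)\le D_P$. Hence $Q_\Pi|t|^2\le1+B$ for every test function.

By Chebyshev's inequality, a block average misses $Q_{\Pi_0}t$ by more than $c_n$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J_n/8}\le q/|\mathcal T_n|$. Let $\Omega_n$ be the event that no median does. On $\Omega_n$ we have $\Pi_0\in\mathcal M_n$, and $|Q_\Pi t-Q_{\Pi_0}t|\le2c_n$ for all $\Pi\in\mathcal M_n$ and $t\in\mathcal T_n$.

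It remains to pass from the grid to all frequencies. Use $|y_1-y_{k+1}|\le|y_1-P[y]|+|y_{k+1}-P[y]|$, the independence of the two halves, and the Cauchy–Schwarz inequality. They give
$$P^{2k}\big[|y_1-y_{k+1}|\,|w|\,|w'|\big]\le2D_P^{3/2}.$$
Since the regressors are bounded, $Q_\Pi t$ is Lipschitz in the frequencies, uniformly over $\mathcal M$. Thus $\Delta_n(\Pi,\Pi_0)\le4c_n+O(1/n)$. ∎

**Lemma 2.** *For $\Pi\in\mathcal M$, the minimizer in (2) exists and is unique. For every $b$ and every measurable function $a(P)$,*
$$|\beta_\tau(\Pi)-b|\le C\sum_{g\in\mathcal G}\int\big|P[g(x)\,h_\tau(y-x^\top b-a(P))]\big|\,d\Pi.$$

**Proof.** Let $L$ be the criterion in (2), which is finite by A3. Let $a^*(P)$ be the $\tau$-expectile of $y-x^\top b$ under $P$, and put
$$S=\int P[x\,h_\tau(y-x^\top b-a^*(P))]\,d\Pi.$$
We have $\rho_\tau(t+d)\ge\rho_\tau(t)+2h_\tau(t)d+\tau_*d^2$ and $P[h_\tau(y-x^\top b-a^*)]=0$. With A2, these give
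$$L(b+\delta)\ge L(b)-2\delta^\top S+\tau_*\lambda|\delta|^2\quad\text{for all }\delta.$$
So $L$ is strongly convex, and $|\beta_\tau(\Pi)-b|\le2|S|/(\tau_*\lambda)$. Finally,
$$|a^*(P)-a(P)|\le\tau_*^{-1}\big|P[h_\tau(y-x^\top b-a(P))]\big|.$$
Since $h_\tau$ is 1-Lipschitz, replacing $a^*$ by $a$ in $S$ proves the bound. ∎

The next lemma transfers identities from $\Pi_0$ to $\Pi$. A *kernel* is a finite sum
$$d(z_1,\dots,z_k)=e^{\mathrm ivy_1+\mathrm i\zeta^\top x_1}\sum_lw_l(y_1,\dots,y_k)\prod_{j\le k}g_{lj}(x_j),$$
where the $w_l$ are weights. Its *size* is $[d]=\sum_l\prod_j\|g_{lj}\|$.

**Lemma 3.** *Let $\Pi,\Pi_0\in\mathcal M$, $0<\eta\le1/2$ and $\Delta_{\eta^{-2}}(\Pi,\Pi_0)\le\eta^2$. If $|v|,|\zeta|\le\eta^{-2}/2$, then*
$$\|P^k[d]\|_\Pi\le\|P^k[d]\|_{\Pi_0}+C\eta[d].$$

**Proof.** Expand each $g_{lj}$ in a series with $\sum_s(1+|s|)|c_s|\le2\|g_{lj}\|$. Delete the terms with $|s|>1/\eta$, which changes $g_{lj}$ by at most $2\eta\|g_{lj}\|$ uniformly. Call the resulting kernel $\tilde d$. Since $P^k[w_l^2]\le D_P$, the function $P^k[d-\tilde d]$ has norm at most $C\eta[d]$ in both $L^2(\Pi)$ and $L^2(\Pi_0)$.

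Now
$$|P^k[\tilde d]|^2=P^{2k}\Big[\tilde d(z_1,\dots,z_k)\,\overline{\tilde d(z_{k+1},\dots,z_{2k})}\Big].$$
The integrand is a linear combination of test functions with frequencies in $[-\eta^{-2},\eta^{-2}]$. The absolute values of its coefficients sum to at most $4^k[d]^2$. Hence
$$\|P^k[\tilde d]\|_\Pi^2\le\|P^k[\tilde d]\|_{\Pi_0}^2+4^k\eta^2[d]^2.$$
Take square roots and use the triangle inequality. ∎

Assume B1 from here to the end of the proof of Theorem 3. Put
$$\nu(x)=x^\top\theta+\mathbb E[e|x],\qquad A(P)=P[y-\nu(x)].$$
The norm $\|\nu\|$ is finite because $\kappa(0|x)=\mathrm i\,\mathbb E[e|x]$. For any subject $P$, let $P^\circ$ be the law (4) with the regressor distribution of $P$ and with $\alpha=A(P)$. Under $\Pi_0$ we have $P^\circ=P$ almost surely.

**Lemma 4.** *Fix $b_0>0$. Let $\eta$ be small enough, and let $\Pi\in\mathcal M$ satisfy $\Delta_{\eta^{-2}}(\Pi,\Pi_0)\le\eta^2$. For $g\in\mathcal G$ and $|b|\le b_0$ put*
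$$E(u)=(P-P^\circ)\big[g(x)e^{\mathrm iu(y-x^\top b)}\big].$$
*Then, for $0\le u\le1/\eta$,*
$$\|E(u)\|_\Pi\le\begin{cases}C\eta\,\Lambda(U)\,u,&u\le U,\\ C\{T(U)+\eta\},&u\ge U.\end{cases}$$

**Proof.** First let $u\ge U$. Then $|P^\circ[g(x)e^{\mathrm iu(y-x^\top b)}]|\le2T(U)$ for every $P$. Under $\Pi_0$ the same bound holds with $P$ in place of $P^\circ$. Lemma 3, applied to the kernel $g(x_1)e^{\mathrm iu(y_1-x_1^\top b)}$, gives the claim.

Now let $u\le U$. Write $r=y-x^\top\theta$, $A=A(P)$ and $R_v(x)=\varphi(u|x)/\varphi(v|x)$. For $0\le v\le u$ define
$$S(v)=P\big[g(x)\,e^{\mathrm iux^\top(\theta-b)}R_v(x)\,e^{\mathrm iv(r-A)}\big].$$
Then $E(u)=e^{\mathrm iuA}\{S(u)-S(0)\}$. The functions $R_v$ and $\kappa$ are bounded on this range and $r$ is integrable, so we may differentiate under the integral:
$$S'(v)=P\big[g(x)\,e^{\mathrm iux^\top(\theta-b)}R_v(x)\,e^{\mathrm iv(r-A)}\{\mathrm i(r-A)-\kappa(v|x)\}\big].$$
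Under $\Pi_0$ this is zero. Indeed $r-A=e$ there, and
$$\mathbb E[\exp(\mathrm ive)\{\mathrm ie-\kappa(v|x)\}\mid x]=\partial_v\varphi(v|x)-\kappa(v|x)\varphi(v|x)=0.$$

Because $A$ is linear in $P$, we have $S'(v)=e^{-\mathrm ivA}P^2[d_v]$, where
$$d_v=e^{\mathrm ivy_1+\mathrm i\zeta^\top x_1}g(x_1)R_v(x_1)\big\{\mathrm i(y_1-y_2)-\mathrm ix_1^\top\theta+\mathrm i\nu(x_2)-\kappa(v|x_1)\big\}$$
and $\zeta=u(\theta-b)-v\theta$. This kernel has size at most $C\Lambda(U)$. Also $|v|,|\zeta|\le C/\eta\le\eta^{-2}/2$ for small $\eta$.

The factor $e^{-\mathrm ivA}$ is not polynomial in $P$, but it has modulus one. Lemma 3 therefore gives $\|S'(v)\|_\Pi\le C\eta\Lambda(U)$. Integrate over $v\in[0,u]$ and apply Minkowski's inequality. ∎

We shall also use the formula $|t|=\frac2\pi\int_0^\infty(1-\cos ut)u^{-2}du$. Let $F$ and $F^\circ$ be measures on $\mathbb R$ with the same total mass, at most $2$, and with Fourier transforms $\hat F,\hat F^\circ$. Use $1-\cos ut\le u^2t^2/2$ for $u<\eta$, and the trivial bound for $u>1/\eta$. This gives
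$$\big|(F-F^\circ)[|t|]\big|\le C\eta\big\{1+(F+F^\circ)[t^2]\big\}+\int_\eta^{1/\eta}\frac{|\hat F(u)-\hat F^\circ(u)|}{u^2}\,du.\tag{6}$$

**Proof of Theorem 2.** Put $\beta=\beta_\tau(\Pi_0)$. By B3 and Lemma 2, there is a constant $a_0$ such that the conditional $\tau$-expectile of $y$ under $P^\circ$ is $A(P)+a_0+x^\top\beta$. Let $t=y-x^\top\beta-A(P)-a_0$ and $g\in\mathcal G$. Then $P^\circ[g\,h_\tau(t)]=0$, so by (1),
$$P[g\,h_\tau(t)]=\tfrac12(P-P^\circ)[g\,t]+(\tau-\tfrac12)(P-P^\circ)[g\,|t|].$$

For the first term,
$$(P-P^\circ)[g\,t]=P^2\big[g(x_1)\{y_1-y_2-\nu(x_1)+\nu(x_2)\}\big].$$
This vanishes under $\Pi_0$. By Lemma 3, its $L^2(\Pi)$ norm is at most $C\eta$.

For the second term, apply (6) to the distributions of $t$ under $g\,dP$ and $g\,dP^\circ$. They have equal mass, and their Fourier transforms differ in modulus by $|E(u)|$, with $b=\beta$. The variable $t-(y-P[y])$ is bounded by a constant, so $P[t^2]\le CD_P$. Also $P^\circ[t^2]\le C$ by B1. Lemma 4 now yields
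$$\int\big|(P-P^\circ)[g\,|t|]\big|\,d\Pi\le C\eta+C\eta\Lambda(U)\int_\eta^{1/\eta}\frac{du}u+C\{T(U)+\eta\}\int_U^\infty\frac{du}{u^2}.$$
Since $\Lambda\ge1$ and $U\ge1$, Lemma 2 completes the proof. ∎

**Proof of Corollary 1.** Put $\eta=(K^2\log n/n)^{1/4}$. For large $n$ we have $\eta^{-2}\le n$. By Theorem 1, Theorem 2 then applies on $\Omega_n$ to every $\Pi\in\mathcal M_n$.

Since $T\le1$, letting $U\to\infty$ slowly enough gives a bound that tends to zero. Under B2(a), take $U=1/\eta$. Under B2(b), take $U=\eta^{-\epsilon'}$ with $\epsilon'>0$ small. Then $T(U)=O(\eta)$ and $\Lambda(U)=O(\eta^{-L\epsilon'})$ for a fixed $L$. ∎

**Proof of Theorem 3.** Take $\eta$ and $U=\eta^{-\epsilon'}$ as above, and let $\Pi\in\mathcal M_n$. Let $\beta$ be the slope of the conditional $\tau$-quantile in (4). Under $P^\circ$ that quantile has the form $a^\circ(P)+x^\top\beta$. For $|b-\beta|\le1$ put
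$$K_b(P)=\max_{g\in\mathcal G}\sup_{a}\big|(P-P^\circ)[g(x)\mathbf 1(y-x^\top b\le a)]\big|.$$

We use Esseen's inequality (Petrov, 1975, Chapter V). If two finite measures on $\mathbb R$ have equal mass and the second has a density bounded by $M$, their distribution functions differ by at most $C\int_0^N|\hat F-\hat F^\circ|u^{-1}du+CM/N$, for every $N>0$. With $N=1/\eta$, Lemma 4 gives
$$\int K_b\,d\Pi\le C\Big\{\eta U\Lambda(U)+(T(U)+\eta)\log\frac1\eta\Big\}=:r_n.$$
Here $r_n=O(n^{-1/4+\epsilon})$ if $\epsilon'$ is small enough.

Let $b=\beta+\delta$, where $|\delta|=R$ is small. Let $a_P$ be the smallest $\tau$-quantile of $y-x^\top b$ under $P$. Choose $\omega_P\in[0,1]$ so that
$$I=\mathbf 1(y-x^\top b<a_P)+\omega_P\mathbf 1(y-x^\top b=a_P)$$
has $P[I]=\tau$. By convexity of the check loss, $S=\int P[x(I-\tau)]\,d\Pi$ is a subgradient of the population criterion at $b$.

Let $c=a_P-a^\circ(P)$, and let $\bar c$ be its projection on $[-\sqrt pR,\sqrt pR]$. Let $F_x$ be the conditional distribution function of $e$ minus its $\tau$-quantile. The function $x^\top\delta+\bar c$ is a combination of members of $\mathcal G$ with coefficients $O(R)$. Therefore
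$$\delta^\top P[x(I-\tau)]=P[(x^\top\delta+\bar c)(I-\tau)]\ge P\big[(x^\top\delta+\bar c)\{F_x(x^\top\delta+c)-\tau\}\big]-CRK_b(P).$$
If $c>\bar c$ then $x^\top\delta+\bar c\ge0$, and if $c<\bar c$ then $x^\top\delta+\bar c\le0$. So replacing $c$ by $\bar c$ can only lower the last integrand. After the replacement it is at least $f_{\min}(x^\top\delta+\bar c)^2$, where $f_{\min}$ is the lower bound on the densities. By A2,
$$\delta^\top S\ge f_{\min}\lambda R^2-CRr_n.$$

This is positive when $R$ is a large enough multiple of $r_n$. The criterion at $\beta+s\delta$ then exceeds its value at $b$ for every $s>1$. The direction of $\delta$ was arbitrary, so every minimizer lies within $R$ of $\beta$. ∎

**Proof of Theorem 4.** Take $\eta$ as above, let $\Pi\in\mathcal M_n$, and let $\beta$ be the true slope. For a subject $P$, let $p_x\ge\lambda$ be the probability of $x$. Let $F_x$ now denote the conditional law of $y$, with mean $A_x$, standard deviation $S_x$ and characteristic function $\Phi_x$. Put
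$$M_x=\tfrac{\sqrt\pi}2F_x^2[|y_1-y_2|],\qquad E_x(u)=e^{-\mathrm iuA_x}\Phi_x(u)-e^{-u^2S_x^2/2}.$$
For a normal law, $M_x=S_x$ and $E_x=0$.

*Step 1: $F_x$ is nearly normal.* Let $Z_x(v)=F_x[e^{\mathrm ivy}\{\mathrm i(y-A_x)+vS_x^2\}]$. It vanishes under $\Pi_0$, and
$$p_x^3Z_x(v)=P^3\Big[\mathbf 1(x_1=x_2=x_3=x)\,e^{\mathrm ivy_1}\big\{\mathrm i(y_1-y_2)+\tfrac v2(y_2-y_3)^2\big\}\Big].$$
By Lemma 3 and A4, $\|Z_x(v)\|_\Pi\le C\eta(1+v)$ for $0\le v\le1/\eta$. We have $E_x'(v)+vS_x^2E_x(v)=e^{-\mathrm ivA_x}Z_x(v)$ and $E_x(0)=0$. Hence
$$E_x(u)=\int_0^ue^{-S_x^2(u^2-v^2)/2}e^{-\mathrm ivA_x}Z_x(v)\,dv,$$
and $\|E_x(u)\|_\Pi\le C\eta u(1+u)$ for $u\le1/\eta$.

Define $U$ by $e^{-s_0^2U^2/2}=\eta$. For $U\le u\le1/\eta$ we have $|\Phi_x(u)|\le\eta$ under $\Pi_0$. Lemma 3, applied to $\mathbf 1(x_1=x)e^{\mathrm iuy_1}$, gives $\|\Phi_x(u)\|_\Pi\le C\eta$. Moreover,
$$e^{-u^2S_x^2/2}\le e^{-U^2S_x^2/2}\le|\Phi_x(U)|+|E_x(U)|.$$
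So $\|E_x(u)\|_\Pi\le C\eta U^2$ on this range. Altogether,
$$\int_\eta^{1/\eta}\|E_x(u)\|_\Pi\,u^{-2}du\le C\eta\log(1/\eta).$$

Let $\mu$ be the $\tau$-expectile of $N(0,1)$. We compare $F_x$ with $N(A_x,S_x^2)$ by applying (6) twice. The first application is to $y-A_x-\mu S_x$, which has the same mean under both laws. The second is to $y_1-y_2$, whose two characteristic functions differ by at most $2|E_x(u)|$. With (1), we obtain
$$\int\Big\{\big|F_x[h_\tau(y-A_x-\mu S_x)]\big|+|M_x-S_x|\Big\}\,d\Pi\le C\eta\log(1/\eta).\tag{7}$$

*Step 2: the expectiles are nearly linear.* Put $a_x=A_x+\mu M_x-x^\top\beta$, and fix $\bar x\in\mathcal X$. Under $\Pi_0$, (3) gives $a_x=a_{\bar x}$. The quantity $p_x^2p_{\bar x}^2(a_x-a_{\bar x})$ is the $P^4$-mean of the kernel
$$\mathbf 1(x_1=x_2=x,\ x_3=x_4=\bar x)\Big\{y_1-y_3+\tfrac{\mu\sqrt\pi}2\big(|y_1-y_2|-|y_3-y_4|\big)-(x-\bar x)^\top\beta\Big\}.$$
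By Lemma 3 and A4, $\|a_x-a_{\bar x}\|_\Pi\le C\eta$. Since $h_\tau$ is 1-Lipschitz, this and (7) give
$$\int\big|F_x[h_\tau(y-x^\top\beta-a_{\bar x})]\big|\,d\Pi\le C\eta\log(1/\eta)$$
for each $x$. Apply Lemma 2 with $b=\beta$ and $a(P)=a_{\bar x}$. ∎

**Proof of Theorem 5(a).** We use a two-point argument, as in Low (1997). Put $\delta=n^{-1/4-\epsilon}$ and $\omega=n^{\epsilon/3}$. Let $\chi$ be a smooth real function supported in $[-1,1]$ with $\chi(0)=1$, and put $\psi(t)=\chi(t)\cos\omega t$. Since $\delta\omega\to0$, we have $\psi(\delta x^1)\ge1/2$ for large $n$.

*The alternative.* Let $H(t|x)=\int h_\tau(e-t)f(e|x)\,de$, so that $|H(t|x)|\le|t|$. Two integrations by parts give
$$\int h_\tau(e-t)\psi''(e)\,de=(2\tau-1)\psi(t).\tag{8}$$
Define $\Pi_1$ by replacing $f$ in C1 with
$$f(e|x)+c(x)\psi''(e),\qquad c(x)=-\frac{H(\delta x^1|x)}{(2\tau-1)\psi(\delta x^1)}.$$
Here $|c(x)|\le C\delta$. The perturbation integrates to zero, and by C2 it is at most $C\delta\omega^2f=o(1)f$ in absolute value. So the new function is a density, and $\Pi_1\in\mathcal M$ for large $n$.

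By (8), the new density has $\tau$-expectile $\delta x^1$. Thus $\Pi_1$ satisfies (3), with a slope at distance $\delta$ from $\beta$. If $f$ is common to all subjects, both $\Pi_0$ and $\Pi_1$ are location-shift populations.

*The distance between the two laws.* Condition on $(a,G,f)$ and on the regressors, whose joint law is the same in both constructions. Write $f_j=f(\cdot|x_j)$ and $t_j=y_j-a-x_j^\top\beta$. Under $\Pi_0$, the vector $t=(t_1,\dots,t_m)$ has density
$$g_0(t)=\int\pi(\xi)\prod_jf_j(t_j-\xi)\,d\xi.$$
Expand the corresponding density under $\Pi_1$ in powers of the perturbation. The terms with two or more perturbed factors are bounded in total by $C(\delta\omega^2)^2g_0(t)$.

A term with exactly one perturbed factor has the form
$$c(x_j)\int\psi''(t_j-\xi)W(\xi)\,d\xi,\qquad W(\xi)=\pi(\xi)\prod_{l\ne j}f_l(t_l-\xi).$$
Write $\psi''(s)=\operatorname{Re}\{(\chi''+2\mathrm i\omega\chi'-\omega^2\chi)(s)\,e^{\mathrm i\omega s}\}$ and integrate by parts $N$ times. Since $f_j$ is bounded below on $[-1,1]$, the term is at most
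$$C_N\delta\omega^{2-N}\int f_j(t_j-\xi)\sum_{r\le N}|W^{(r)}(\xi)|\,d\xi=C_N\delta\omega^{2-N}g_0(t)\,\mathbb E_0[V\mid t]$$
in absolute value, where $V=\sum_{r\le N}|W^{(r)}(\xi)|/W(\xi)$.

By Leibniz's rule, $V$ is bounded by a finite sum of products of the independent variables $|\pi^{(r)}/\pi|(\xi)$ and $|f_l^{(r_l)}/f_l|(e_l)$, $l\ne j$. So C2 gives $\mathbb E_0V^2\le C_N$. By Jensen's inequality, the $\chi^2$ divergence for one subject is at most
$$C(\delta\omega^2)^4+C_N\delta^2\omega^{4-2N}.$$
The first term is $Cn^{-1-4\epsilon/3}$, and the second is $o(1/n)$ once $N$ is large. Discarding the unobserved conditioning variables cannot increase the divergence.

Hence the total variation distance between the two laws of the whole sample tends to zero. Under $\Pi_0$, the set $\mathcal D_n$ therefore contains both slopes with probability at least $1-2q-o(1)$.

*Quantiles.* Use the perturbation $c(x)\psi'(e)$ with $c(x)=\{\tau-F(\delta x^1|x)\}/\psi(\delta x^1)$, where $F$ is the distribution function of $f$. The new $\tau$-quantile is $\delta x^1$. By C2, $\sup f\le\int|f'|\le C$, so again $|c(x)|\le C\delta$. The remaining estimates hold as before. ∎

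**Proof of Theorem 5(b).** As in Vandermeulen and Scott (2019), we place the subjects on a line of probability laws. The additional task is to give all competing subjects the same wrong slope.

Let $x$ be a fair coin. Let the error have the logistic density $f_0$ when $x=0$, and the density $f_1=f_0+\delta\psi''$ when $x=1$. Here $\delta>0$ is small. The function $\psi$ will be a combination of finitely many fixed translates of $e^{-t^2}$, with coefficients that stay bounded as $\delta\to0$. In particular, $f_1/f_0\to1$ uniformly.

Let $P_0$ and $P_1$ be the laws of $(x,\alpha+e)$ for $\alpha=0$ and $\alpha=1$, and put $P_s=(1-s)P_0+sP_1$. We have $f_0(t\pm1)/f_0(t)\le\exp(1)<3$. So, for small $\delta$, $P_s$ is a probability law for every $s\in[-\frac12,\frac32]$.

Let $\Pi_0$ give mass $\frac12$ to each of $P_0$ and $P_1$. Let $\Pi_1$ give masses $\frac18,\frac68,\frac18$ to $P_{-1/2},P_{1/2},P_{3/2}$. The measure $P_s^3$ is a cubic polynomial in $s$, so its fourth difference with step $\frac12$ vanishes. This says exactly that $\Pi_0$ and $\Pi_1$ have the same three-period law. Both belong to $\mathcal M$ when $B$ is large.

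Let $H(t)=\int h_\tau(e-t)f_0(e)\,de$. The $\tau$-expectile $\mu_s$ of $P_s$ given $x=0$ is the root of
$$H_s(t)=(1-s)H(t)+sH(t-1).$$
This function decreases strictly in $t$ and increases strictly in $s$. Hence $\mu_s$ increases strictly in $s$. Also $\mu_1=\mu_0+1$.

We impose four linear conditions on $\psi$:
$$\psi(\mu_0)=0,\qquad(1-s)\psi(\mu_s+\delta)+s\psi(\mu_s+\delta-1)=-\frac{H_s(\mu_s+\delta)}{(2\tau-1)\delta}\quad\text{for }s=-\tfrac12,\tfrac12,\tfrac32.$$
By (8), the first condition gives $P_0$ and $P_1$ slope $0$. The other three give $P_{-1/2}$, $P_{1/2}$ and $P_{3/2}$ slope $\delta$. The right-hand sides stay bounded as $\delta\to0$.

At $\delta=0$, the four left-hand sides are linearly independent combinations of point evaluations. Indeed, the largest point $\mu_{3/2}$ occurs only for $s=\frac32$, and the smallest point $\mu_{-1/2}-1$ occurs only for $s=-\frac12$. Of the two remaining conditions, only one involves $\mu_{1/2}$.

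Translates of $e^{-t^2}$ can interpolate arbitrary values at finitely many points. So the system at $\delta=0$ is invertible on some four-dimensional space of their finite combinations. By continuity, it has a bounded solution in that space for all small $\delta$.

It remains to check B1 and B2(a) for $\Pi_0$. The function $\varphi(u|0)=\pi u/\sinh\pi u$ is positive and decreasing on $[0,\infty)$, with bounded logarithmic derivative. Moreover,
$$\varphi(u|1)=\varphi(u|0)\big\{1-\delta u^2\hat\psi(u)/\varphi(u|0)\big\}.$$
Since $\hat\psi$ and its derivative have Gaussian decay, for small $\delta$ the factor in braces stays within $\frac12$ of $1$ and has a bounded derivative. Hence $\varphi$ has no zeros and $\Lambda$ is bounded. ∎

**Proof of Lemma 1.** After rescaling $\varepsilon$, we may write $e=s(x)\varepsilon$. Here $s$ is affine and lies between two positive constants near $\mathcal X$. The characteristic function of $\varepsilon$ has no zeros, and its logarithmic derivative $\kappa_0(z)$ for $z\ge0$ is as follows.

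| normal | logistic | $t_3$ | Laplace | gamma, shape $a$ |
|---|---|---|---|---|
| $-z$ | $z^{-1}-\coth z$ | $-z/(1+z)$ | $-2z/(1+z^2)$ | $\mathrm ia/(1-\mathrm iz)$ |

In each case $\kappa_0$ is smooth on $[0,\infty)$, and
$$|z^j\kappa_0^{(j)}(z)|\le-C_j\operatorname{Re}\kappa_0(z)\qquad\text{for }z\ge1,\ j\ge0.$$

The ratio $R=\varphi(u|x)/\varphi(v|x)$ equals $\exp\int_v^us\kappa_0(st)\,dt$. With $z=st$,
$$\partial_s^j\{s\kappa_0(st)\}=s^{1-j}\big\{z^j\kappa_0^{(j)}(z)+jz^{j-1}\kappa_0^{(j-1)}(z)\big\}.$$
Put $N=-\int_{[sv,su]\cap[1,\infty)}\operatorname{Re}\kappa_0(z)\,dz\ge0$. Then $|R|\le Ce^{-N}$ and $|\partial_s^j\log R|\le C(1+N)$ for $j\le p+2$. Therefore
$$|\partial_s^jR|\le C(1+N)^je^{-N}\le C\qquad(j\le p+2),$$
and $\|R\|\le C$ uniformly in $0\le v\le u$.

The same derivative formula shows that $\|\kappa(v|\cdot)\|$ is bounded in the last four cases, and is $O(1+v)$ in the normal case. So $\Lambda$ is bounded in the last four cases and grows at most linearly in the normal case. Finally, all five laws have finite variance, and $T$ decays at least exponentially for the first three. ∎
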